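# Exact Equal-Rate Capacity Region of Symmetric Cognitive Many-to-One Channels Under Weak Interference or at High Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian cognitive many-to-one interference channel is studied in the symmetric setting, where $K\ge2$ cognitive users have the same direct gain $h$, cross gain $b$ and rate. Its capacity region is determined exactly at every power if $|b|\le|h|$, and above an explicit power threshold if $|b|>|h|$. It is optimal for the cognitive users to send their own messages in a common fraction of the time. They use dirty-paper coding in the first case and the scaled lattice codes of Zhu and Gastpar in the second. The converse rests on two new dimension-free lower bounds on the information carried by a noisy sum of independent vectors. For the symmetric channel without cognitive messages and with $|b|\le|h|$, the same method gives a necessary and sufficient condition for treating interference as noise to achieve the sum capacity.

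## I. Introduction

In the cognitive radio channel [1], a cognitive transmitter knows the message of a primary user and can spend part of its power relaying it. With one cognitive user and weak interference, relaying combined with dirty-paper coding (DPC) achieves the capacity region [2], [3].

Zhu and Gastpar [4] extended this model to $K$ cognitive users who all interfere with one primary receiver. The receiver is now disturbed by a sum of codewords, and the harm depends on how well the codebooks align. They proposed a scheme based on compute-and-forward [5] with scaled lattices, and showed numerically that it improves on conventional schemes in symmetric channels. Their outer bound lets the transmitters cooperate, so it does not account for the independence of the interfering codewords. The optimal tradeoff between the primary and cognitive rates was left open.

The main contribution of this paper is to find this tradeoff exactly for the symmetric channel. The result holds for every $K\ge2$, at all powers when $|b|\le|h|$ and at high power when $|b|>|h|$. The coding schemes of [4] are optimal once they are combined with time sharing and power control.

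The basic idea of the converse is as follows. The primary user loses exactly the information that its received signal carries about the sum of the interfering codewords, given its own message. The entropy power inequality (EPI) bounds this loss by dividing the receiver noise among the $K$ interferers, which is possible only if $Kb^2\le h^2$. We prove an estimation inequality in which each interferer can be compared with the whole noise. Integrating it along one path of Gaussian channels gives a bound that is tight for Gaussian codes. A second path gives a bound that is tight for lattice codes. Both bounds stay tight when the users are active only part of the time.

Related channels have received considerable attention. Without cognitive messages, the capacity region is known to within $O(K\log K)$ bits per user [6]. Treating interference as noise achieves the sum capacity if $Kb^2\le h^2$ [7], [8], and further exact results appear in [4], [9]. Cumulative message sharing is studied in [10], and time sharing with power control for the Z channel in [11].

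Our estimation inequality descends from the projection proofs of Stam's inequality and the EPI [12]–[14]. It uses maximal correlation [15], which was applied to Fisher information in [16]. The lattice bound is related to discrete EPIs [17], [18], which give a gain of $\frac12\log2$ for two summands of large entropy. Here the gain must grow with the block length and must survive noise.

Section II states the problem and Section III recalls the two coding schemes. Section IV proves the main results, and Section V treats the non-cognitive channel.

Logarithms are natural, $r\wedge a:=\min\{r,a\}$, $\mathbf 1$ is the all-one vector and $\mathbf e_j$ is a standard basis vector. We use
$$\phi(r):=\log(1+r)-\frac r{1+r},\qquad \psi(r):=(1+r)\phi(r).$$
Since $\phi'(r)=r/(1+r)^2$, the ratio $\phi'(cr)/\phi'(r)$ is nonincreasing for $c\ge1$. Hence $\phi(cr)/\phi(r)$ is nonincreasing, and it tends to $c^2$ as $r\to0$. Since $\psi'(r)=\log(1+r)$, the ratio $\psi(r)/r$ increases and $\psi(r)/r^2$ decreases.

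## II. System Model and Problem Statement

The channel has $K+1$ transmitter-receiver pairs, $K\ge2$, and is given by
$$\mathbf y_0=\mathbf x_0+b\sum_{k=1}^K\mathbf x_k+\mathbf z_0,\qquad \mathbf y_k=h\mathbf x_k+\mathbf z_k,\quad 1\le k\le K.$$
The noises are independent standard Gaussian vectors in $\mathbb R^n$, and $\mathbb E\|\mathbf x_k\|^2\le nP$ for $0\le k\le K$. The gains are nonzero, and we may take $b,h>0$. Receiver $k$ decodes $W_k$, and the messages are independent and uniform. We write
$$\rho:=b^2/h^2,\qquad \mathsf S:=h^2P.$$

**Definition 1 (Message configurations).** In the *cognitive* channel, $\mathbf x_0$ is a function of $W_0$, and $\mathbf x_k$ is a function of $(W_0,W_k)$ for $k\ge1$. In the *non-cognitive* channel, each $\mathbf x_k$ is a function of $W_k$ alone.

**Definition 2 (Equal-rate capacity region).** This is the closure of the set of pairs $(R_0,R)$ for which $(R_0,R,\dots,R)$ is achievable with vanishing average error probability.

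Time sharing among permutations of the users equalizes their rates. This region therefore also describes the tradeoff between $R_0$ and $R_1+\dots+R_K=KR$.

## III. Existing Coding Schemes

Both schemes below come from [4], and we describe them for one time slot. Let $\bar{\mathbf x}$ be a unit-power primary codeword. The inputs are
$$\mathbf x_0=\sqrt{P_1}\,\bar{\mathbf x},\qquad \mathbf x_k=\mu\bar{\mathbf x}+\hat{\mathbf x}_k,$$
where $\mu\ge0$ and $\hat{\mathbf x}_k$ carries $W_k$ with power $s/h^2$. The total power at Receiver 0 is
$$T_1:=1+K\rho s+B_1,\qquad B_1:=(\sqrt{P_1}+Kb\mu)^2.$$
If $\mu=0$, neither scheme needs the cognitive message.

**Proposition 1 (DPC [4, Prop. 1]).** The following rates are achievable:
$$R=\tfrac12\log(1+s),\qquad R_0=\tfrac12\log\frac{T_1}{1+K\rho s}.$$

**Proposition 2 (Lattice codes).** If $s\ge3$, $(\rho-1)s\ge1$ and $KsP_1\ge2\rho T_1$, the following rates are achievable:
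$$R=\tfrac12\log(1+s),\qquad R_0=\tfrac12\log\frac{T_1}{K(1+s)}.$$

Proposition 2 evaluates [4, Thm. 1] for two integer sums. The calculation is in Appendix A.

We use DPC for $\rho\le1$ and lattice codes for $\rho>1$. In both cases the primary rate is $\frac12\log T_1-\frac12D(s)$, where
$$D(s):=\begin{cases}\log(1+K\rho s),&\rho\le1,\\ \log\big(K(1+s)\big),&\rho>1.\end{cases}$$

## IV. Capacity Results for Cognitive Many-to-One Channels

### A. Information and Estimation in Gaussian Noise

Let $\mathbf x_1,\dots,\mathbf x_K$ be independent random vectors in $\mathbb R^n$ with finite fourth moments, and let $\mathbf z$ be independent standard Gaussian noise. Define
$$v_k:=\mathbb E\|\mathbf x_k-\mathbb E\mathbf x_k\|^2,\qquad I_k(r):=I(\mathbf x_k;\sqrt r\,\mathbf x_k+\mathbf z),$$
$$F(t):=I\Big(\sum_k\mathbf x_k;\ \sqrt t\sum_k\mathbf x_k+\mathbf z\Big).$$
Let $m_k(r)$ be the minimum mean-square error (MMSE) of $\mathbf x_k$ given $\sqrt r\,\mathbf x_k+\mathbf z$, and set
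$$\chi_k(r):=\frac{(1+r)^2m_k(r)-v_k}{r}.$$
A bar on $v$, $I$ or $\chi$ denotes the average over $k$.

**Definition 3 (Effective dimension).** For $s>0$,
$$\Theta(s):=\frac{2\bar I(s)-\frac s{1+s}\bar v}{\phi(s)}.$$

The relation $2I_k'=m_k$ [19] gives
$$\phi(s)\Theta(s)=\int_0^s\bar\chi\,d\phi.\tag{1}$$
If every $\mathbf x_k$ is standard Gaussian on a subspace of dimension $d$, then $\bar\chi$ and $\Theta$ both equal $d$.

Let $\mathbf X$ be the matrix with rows $\mathbf x_k$, and let $\mathbf Y=\mathbf H\mathbf X+\mathbf Z$, where $\mathbf Z$ has independent standard Gaussian entries. The mutual information $I(\mathbf X;\mathbf Y)$ depends only on $\mathbf M=\mathbf H^T\mathbf H$, and we call it $\Phi(\mathbf M)$. The same is true of the MMSE of $\sum_kc_k\mathbf x_k$ given $\mathbf Y$, which we call $\mathcal E(\mathbf c|\mathbf M)$.

We use three known facts [20]. The function $\Phi$ is concave on positive semidefinite matrices. The error $\mathcal E(\mathbf c|\mathbf M)$ is nonincreasing in $\mathbf M$ in the semidefinite order. Finally,
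$$\frac d{d\tau}\Phi(\mathbf M+\tau\mathbf c\mathbf c^T)=\frac12\mathcal E(\mathbf c|\mathbf M+\tau\mathbf c\mathbf c^T).\tag{2}$$
Note that $F(t)=\Phi(t\mathbf 1\mathbf 1^T)$.

### B. Main Results

We first describe the strategy informally. The cognitive users send their own messages in a common fraction $\theta$ of the time, at signal-to-noise ratio $s$. This uses an amount $u=\theta s$ of the budget $\mathsf S$. The rest is spent on relaying $W_0$ coherently. The coherent power and the total power at Receiver 0 are then
$$B(u):=\Big(\sqrt P+K\sqrt{\rho(\mathsf S-u)}\Big)^2,\qquad T(u):=1+K\rho u+B(u).$$
For $\rho>1$ we also define
$$s_0:=\max\Big\{16K,\ \frac3{\rho-1},\ \frac{8\rho(1+Kb)^2}K\Big\},\qquad P^*:=\frac1{h^2}\Big(s_0+\frac{\psi(s_0)}{\log K}\Big).$$

**Theorem 1.** Suppose that $b\le h$, or that $b>h$ and $P\ge P^*$. The equal-rate capacity region of the symmetric cognitive many-to-one channel is the set of nonnegative pairs $(R_0,R)$ satisfying
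$$R\le\frac\theta2\log(1+s),\qquad R_0\le\frac12\log T(\theta s)-\frac\theta2D(s)$$
for some $\theta\in[0,1]$ and $s\ge0$ with $\theta s\le\mathsf S$.

We add four comments.

- For $b>h$ the primary user loses $R+\frac\theta2\log K$ to the interference. The term $\frac\theta2\log K$ is the price of adding $K$ lattice codewords, and the theorem shows that no code avoids it.
- The power carrying $W_0$ is water-filled so that Receiver 0 sees the same total power in both slots. This is not possible for every $(\theta,s)$, but it is possible at every maximizer.
- If $Kb^2\le h^2$, then $\theta=1$ is optimal and the converse follows from the EPI. All other cases use Theorem 2.
- The threshold $P^*$ has not been optimized. The theorem does not cover unequal gains, the individual rates of unequal-rate users, or $b>h$ with $P<P^*$.

The converse is based on the following inequalities.

**Theorem 2.** Let $\mathbf x_1,\dots,\mathbf x_K$, $K\ge2$, be independent vectors in $\mathbb R^n$ with finite fourth moments, and let $s>0$.

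(a) If $s/K\le t\le s$, then
$$2F(t)\ge\frac{Kt}{1+Kt}\bar v+\phi(Kt)\,\Theta(s).$$

(b) If $s\ge16K$ and $t\ge s+3$, then
$$2F(t)\ge2\bar I(s)+\Theta(s)\log K.$$

At $t=s/K$, part (a) reads $F(s/K)\ge\bar I(s)$, which is the linear form of the EPI. At $t=s$, the sum is observed in the same noise as each summand. Equality holds throughout (a) for standard Gaussian vectors on a common subspace. Part (b) is a noisy discrete EPI in which $\Theta(s)$ plays the role of the dimension.

To combine the two parts, define
$$\Lambda(s):=\frac{D(s)-sD'(s)}{\phi(s)}>0,\qquad \Omega(s):=\frac{\Lambda(s)}{1+s}-D'(s).$$
Taking $t=\rho s$ in Theorem 2 gives
$$2F(\rho s)\ge2\Lambda(s)\bar I(s)-s\,\Omega(s)\bar v.\tag{3}$$
This holds for all $s>0$ if $1/K\le\rho\le1$, and for $s\ge\max\{16K,3/(\rho-1)\}$ if $\rho>1$. Explicitly,
$$\Omega(s)=\begin{cases}\dfrac1{1+K\rho s}\Big(\dfrac{\psi(K\rho s)}{\psi(s)}-K\rho\Big),&\rho\le1,\\[2ex] \dfrac{\log K}{\psi(s)},&\rho>1.\end{cases}\tag{4}$$
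Since $\psi(r)/r$ increases, $\Omega\le0$ when $K\rho\le1$ and $\Omega\ge0$ when $K\rho\ge1$.

### C. On the Optimal Time-Sharing Fraction

Fix $0<R\le\frac12\log(1+\mathsf S)$ and let $s_R:=e^{2R}-1$. For $s\ge s_R$ put $\theta(s):=2R/\log(1+s)$ and $u(s):=s\,\theta(s)$. The function $u(s)$ increases from $s_R$ to infinity. We maximize
$$\Psi(s):=\log T(u(s))-\theta(s)D(s)$$
over the compact interval where $u(s)\le\mathsf S$. We also define
$$\Gamma_s(u):=\log T(u)+\Omega(s)u-2\Lambda(s)R.$$

**Lemma 1.** Let $s$ maximize $\Psi$, and write $\theta=\theta(s)$ and $u^*=u(s)$.

1. $\Gamma_s(u)\le\Psi(s)$ for all $u\in[s_R,\mathsf S]$.
2. If $K\rho\le1$, then $\theta=1$.
3. If $\rho\le1$ and $\theta<1$, then $T(u^*)\ge1+K\rho s$.
4. If $\rho>1$ and $P\ge P^*$, then $s\ge s_0$. If moreover $\theta<1$, then $T(u^*)\ge2(1+K\rho s)$.

*Proof.* The function $T$ is concave, so $\Gamma_s$ is concave. We have
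$$-T'(u)=K\rho\bigg(\sqrt{\frac{B(u)}{\rho(\mathsf S-u)}}-1\bigg).$$
Since $T(u)\ge B(u)\ge K^2\rho(\mathsf S-u)$, it follows that
$$-T'(u)\ge K(K-1)\rho,\qquad -\frac{T'(u)}{T(u)}\le\frac1{\mathsf S-u}.\tag{5}$$
Differentiation gives $\theta'(s)=-u'(s)/\psi(s)$. Hence, at every point of the interval,
$$\Psi(s)=\Gamma_s(u(s)),\qquad \Psi'(s)=u'(s)\,\Gamma_s'(u(s)).$$

If $s_R=\mathsf S$, the interval is a single point with $\theta=1$, and all claims are immediate. Otherwise $T'(u)\to-\infty$ as $u\to\mathsf S$, so the maximizer has $u^*<\mathsf S$. Therefore
$$\Omega(s)\le-\frac{T'(u^*)}{T(u^*)},\quad\text{with equality if }\theta<1.\tag{6}$$

If $\theta<1$, then $u^*$ is a stationary point of $\Gamma_s$. If $\theta=1$, then $u^*=s_R$ and $\Gamma_s'(s_R)\le0$. In either case concavity proves claim 1.

For claim 2, note that $\Omega\le0$, so (5) rules out equality in (6).

For claim 3 we may assume $K\rho>1$. Then $\psi(K\rho s)\le(K\rho)^2\psi(s)$, and (4)–(6) give
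$$\frac{K\rho(K-1)}{T(u^*)}\le\Omega(s)\le\frac{K\rho(K\rho-1)}{1+K\rho s}.$$
The claim follows from $\rho\le1$.

For claim 4, (4)–(6) give $\mathsf S\le u^*+\psi(s)/\log K\le s+\psi(s)/\log K$. Thus $P\ge P^*$ implies $s\ge s_0$. If $\theta<1$, equality in (6) gives
$$T(u^*)\ge\frac{K-1}{\log K}\,K\rho(1+s)\phi(s)\ge2(1+K\rho s),$$
because $K-1\ge\log K$ and $\phi(s)\ge\phi(32)>2$. ∎

### D. Proof of Theorem 1

Fix $0<R\le\frac12\log(1+\mathsf S)$ and take $s,\theta,u^*$ from Lemma 1. We show that the largest primary rate is $\frac12\Psi(s)$. At $R=0$ it is $\frac12\log T(0)$, by coherent transmission and the bound (8) below. Since the capacity region is closed under lowering either rate, this proves the theorem.

*Achievability.* Divide the time into an active slot of length $\theta$ and an idle slot of length $1-\theta$. The cognitive users send their own messages only in the active slot. Assign the coherent powers
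$$B_1=T(u^*)-1-K\rho s\ \ \text{(active)},\qquad B_2=T(u^*)-1\ \ \text{(idle)}.$$
Their time average is $B(u^*)$, and $B_1\ge0$ by Lemma 1.

In slot $i$, the primary user transmits with power $P_i=PB_i/B(u^*)$. Each cognitive user relays with power $(P-u^*/h^2)B_i/B(u^*)$. This produces coherent power $B_i$ and meets every average power constraint. The total received power is $T(u^*)$ in both slots.

The idle slot gives the primary user the rate $\frac12\log T(u^*)$. In the active slot we use Proposition 1 if $\rho\le1$ and Proposition 2 if $\rho>1$. The overall rates are $R$ and $\frac12\Psi(s)$.

It remains to check Proposition 2 when $\rho>1$. Its first two conditions follow from $s\ge s_0$. Lemma 1 gives $B_1\ge B(u^*)/2$, so $P_1\ge P/2$. Also $h^2P\ge s_0\ge8\rho Kb^2$ implies $P\ge1$, and so $T_1\le T(0)\le2(1+Kb)^2P$. The third condition now follows from $s\ge8\rho(1+Kb)^2/K$.

*Converse.* Consider a sequence of reliable codes, and let $R$ be the average of the cognitive rates. Given $W_0$, the inputs $\mathbf x_1,\dots,\mathbf x_K$ are independent and take finitely many values. Define
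$$u_k:=\frac{h^2}n\mathbb E\big\|\mathbf x_k-\mathbb E[\mathbf x_k|W_0]\big\|^2,\qquad u:=\frac1K\sum_ku_k.$$
By passing to a subsequence we may assume that $u$ converges. Fano's inequality and the Gaussian entropy bound give
$$2R-o(1)\le\frac2{nK}\sum_kI(\mathbf x_k;\mathbf y_k|W_0)\le\log(1+u).\tag{7}$$
In the limit, $u\in[s_R,\mathsf S]$. In particular no rate $R>\frac12\log(1+\mathsf S)$ is achievable.

The vectors $\mathbf x_k-\mathbb E[\mathbf x_k|W_0]$ are orthogonal to one another and to all functions of $W_0$. The triangle inequality in $L^2$ and concavity of the square root give
$$\frac1n\mathbb E\|\mathbf y_0\|^2\le1+\rho\sum_ku_k+\Big(\sqrt P+\sum_k\sqrt{\rho(\mathsf S-u_k)}\Big)^2\le T(u).$$
Since $I(W_0;\mathbf y_0)=I(W_0,\sum_k\mathbf x_k;\mathbf y_0)-I(\sum_k\mathbf x_k;\mathbf y_0|W_0)$, we obtain
$$2R_0-o(1)\le\log T(u)-\frac2nI\Big(\sum_k\mathbf x_k;\mathbf y_0\Big|W_0\Big).\tag{8}$$

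Suppose first that $K\rho\ge1$. For each value of $W_0$, apply (3) to the vectors $h\mathbf x_k/\sqrt s$. When $\rho>1$ this is allowed because $s\ge s_0$. The inequality is linear in $F$, $\bar I$ and $\bar v$, so we can average it over $W_0$. With (7) this gives
$$\frac2nI\Big(\sum_k\mathbf x_k;\mathbf y_0\Big|W_0\Big)\ge2\Lambda(s)R-\Omega(s)u-o(1).\tag{9}$$
In the limit, (8), (9) and Lemma 1 give $2R_0\le\Gamma_s(u)\le\Psi(s)$.

Now suppose that $K\rho<1$. Given $W_0$, the vector $b\sum_k\mathbf x_k+\mathbf z_0$ has the same law as $\sqrt\rho\sum_k\mathbf y_k+\sqrt{1-K\rho}\,\mathbf z_0$. Apply the EPI for each value of $W_0$, and average using the convexity of log-sum-exp. By (7), the left side of (9) is at least $\log(1+K\rho s_R)-o(1)$. As $T$ is decreasing, (8) gives $2R_0\le\Psi(s_R)\le\Psi(s)$. ∎

### E. Proof of Theorem 2

The key step is a lower bound on the MMSE of a combination of the inputs. Each user may be evaluated at any signal-to-noise ratio in a whole interval.

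**Lemma 2.** Let $\mathbf M$ be positive semidefinite with nonnegative entries. Let $\sigma_k:=\sum_lM_{kl}$ and $c_k:=1+\sigma_k$. For any positive numbers $r_k\in[M_{kk},\sigma_k]$,
$$\mathcal E(\mathbf c|\mathbf M)\ge\sum_k\big(v_k+\sigma_k\chi_k(r_k)\big).$$

*Proof.* We may assume that the inputs have zero mean. Write $m_k=m_k(r_k)$. Let $\boldsymbol\xi_k$ be the $k$-th row of $\mathbf H^T\mathbf Z$, so that $\mathrm{Cov}(\boldsymbol\xi_k,\boldsymbol\xi_l)=M_{kl}\mathbf I$. With new independent standard Gaussian vectors $\mathbf z_k'$, set
$$\boldsymbol\eta_k:=\boldsymbol\xi_k+\sqrt{r_k-M_{kk}}\,\mathbf z_k',\qquad \mathbf g_k:=(1+r_k)\big(\mathbf x_k-\mathbb E[\mathbf x_k\,|\,r_k\mathbf x_k+\boldsymbol\eta_k]\big).$$
Then $\mathbb E\mathbf g_k=0$, $\mathbb E\|\mathbf g_k\|^2=(1+r_k)^2m_k$ and $\mathbb E\langle\mathbf g_k,\mathbf x_k\rangle=(1+r_k)m_k$.

Suppose that we observe $\mathbf Y$, all $\mathbf x_l$ with $l\ne k$, and $\sqrt{r_k-M_{kk}}\,\mathbf x_k+\mathbf z_k'$. The matched-filter output $r_k\mathbf x_k+\boldsymbol\eta_k$ is then sufficient for $\mathbf x_k$. Hence $\mathbb E[\mathbf g_k|\mathbf Y]=0$. It follows that
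$$\boldsymbol\zeta:=\sum_k\mathbb E[\mathbf g_k|\mathbf X,\mathbf Z]$$
is orthogonal to every function of $\mathbf Y$. Expanding the squared distance between $\boldsymbol\zeta$ and the estimation error of $\sum_kc_k\mathbf x_k$ gives
$$\mathcal E(\mathbf c|\mathbf M)\ge2\sum_k(1+\sigma_k)(1+r_k)m_k-\mathbb E\|\boldsymbol\zeta\|^2.\tag{10}$$

Split $\mathbf g_k=\mathbf p_k+\mathbf q_k$, where $\mathbf p_k:=\mathbb E[\mathbf g_k|\boldsymbol\eta_k]$. Let $A_k:=\mathbb E\|\mathbf p_k\|^2$ and $C_k:=\mathbb E\|\mathbf q_k\|^2$, so that $A_k+C_k=(1+r_k)^2m_k$. A tilde denotes conditional expectation given $(\mathbf X,\mathbf Z)$.

Given $\mathbf Z$, the vectors $\tilde{\mathbf q}_k$ are independent with zero mean, and the vectors $\tilde{\mathbf p}_k=\mathbb E[\mathbf p_k|\boldsymbol\xi_k]$ are constant. Therefore
$$\mathbb E\|\boldsymbol\zeta\|^2\le\sum_kC_k+\sum_{k,l}\mathbb E\langle\tilde{\mathbf p}_k,\tilde{\mathbf p}_l\rangle.$$

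Gebelein's inequality [15] applies to two Gaussian vectors with i.i.d. coordinate pairs of correlation $\varrho$. It states that centered functions of the two vectors have correlation at most $|\varrho|$. Apply it to $(\boldsymbol\eta_k,\boldsymbol\xi_k)$, to $(\boldsymbol\eta_l,\boldsymbol\xi_l)$ and to $(\boldsymbol\xi_k,\boldsymbol\xi_l)$. For all $k,l$, including $k=l$, this gives
$$\mathbb E\langle\tilde{\mathbf p}_k,\tilde{\mathbf p}_l\rangle\le M_{kl}\sqrt{\frac{A_kA_l}{r_kr_l}}\le\frac{M_{kl}}2\Big(\frac{A_k}{r_k}+\frac{A_l}{r_l}\Big).$$
Summing, we find
$$\mathbb E\|\boldsymbol\zeta\|^2\le\sum_k\Big[\frac{\sigma_k}{r_k}(1+r_k)^2m_k-\Big(\frac{\sigma_k}{r_k}-1\Big)C_k\Big].\tag{11}$$

Finally, $\mathbf p_k$ is independent of $\mathbf x_k$, so $\mathbb E\|\mathbf q_k-\mathbf x_k\|^2\ge0$ gives $C_k\ge2(1+r_k)m_k-v_k$. We may insert this in (11) because $\sigma_k\ge r_k$. The $k$-th term of (10) then simplifies to $v_k+\sigma_k\chi_k(r_k)$. ∎

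We choose the numbers $r_k$ by a change of variables. Let $G$ be continuous, piecewise smooth and strictly increasing on $[r_0,s]$, with $G(r_0)=\phi(r_0)$ and $G(s)=\phi(\omega)$. Suppose that $\phi(r)\le G(r)\le\phi(L(r))$ for a function $L$. Then $r(\sigma):=G^{-1}(\phi(\sigma))$ satisfies $r(\sigma)\le\sigma\le L(r(\sigma))$, and
$$\int_{r_0}^{\omega}\chi_k(r(\sigma))\,d\phi(\sigma)=\int_{r_0}^s\chi_k\,dG.\tag{12}$$

*Proof of part (a).* Take $\mathbf M=\tau\mathbf 1\mathbf 1^T$ and $\sigma=K\tau$. Lemma 2 gives
$$\mathcal E(\mathbf 1|\mathbf M)\ge K\,\frac{\bar v+\sigma\bar\chi(r)}{(1+\sigma)^2}\qquad\text{whenever } r\le\sigma\le Kr.$$
Let $G(r):=\phi(r)\phi(Kt)/\phi(s)$ on $[0,s]$. Then $G\ge\phi$ because $Kt\ge s$. Also $G(r)\le\phi(Kr)$, because
$$\frac{\phi(Kr)}{\phi(r)}\ge\frac{\phi(Ks)}{\phi(s)}\ge\frac{\phi(Kt)}{\phi(s)}.$$
Integrating over $\tau\in[0,t]$ and using (2) and (12), we obtain
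$$2F(t)\ge\frac{Kt}{1+Kt}\bar v+\int_0^s\bar\chi\,dG.$$
By (1), this is the claim. ∎

*Proof of part (b).* We consider $K$ auxiliary channels, each giving one input slightly less weight than the others. We bound their average information from above by concavity, and from below by Lemma 2. Set
$$a:=s/2,\qquad\epsilon:=1/a,\qquad\ell:=K+(K-1)\epsilon.$$
For each $j$ define
$$\mathbf d_j:=(1+\epsilon)\mathbf 1-\epsilon\mathbf e_j,\qquad \mathbf M_j(\tau):=\epsilon(\mathbf I-\mathbf e_j\mathbf e_j^T)+\tau\mathbf d_j\mathbf d_j^T,$$
$$\mathbf M_j^*:=\mathbf M_j(a)+t'\mathbf 1\mathbf 1^T,\qquad t':=t-a-(2+\epsilon)(1-1/K).$$
The assumptions imply $a+t'\ge s$.

*Upper bound.* Direct expansion gives
$$\frac1K\sum_j\mathbf M_j^*=\epsilon\mathbf I+\Big(t-\frac\epsilon K\Big)\mathbf 1\mathbf 1^T.$$
We have $\epsilon\mathbf I\succeq\frac\epsilon K\mathbf 1\mathbf 1^T$. By concavity, (2) and the monotonicity of $\mathcal E$,
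$$\frac1K\sum_j\Phi(\mathbf M_j^*)\le\Phi(\epsilon\mathbf I)+F(t)-F(\epsilon/K)\le F(t)+(K-1)\bar I(\epsilon).\tag{13}$$
The last step uses $\Phi(\epsilon\mathbf I)=K\bar I(\epsilon)$ and $F(\epsilon/K)\ge\bar I(\epsilon)$, which follows from part (a).

*Lower bound.* We start from
$$\Phi(\mathbf M_j(0))=\sum_{k\ne j}I_k(\epsilon).\tag{14}$$
Revealing all inputs except $\mathbf x_j$ shows that $\mathcal E(\mathbf 1|\mathbf M)\ge m_j(M_{jj})$. The $j$-th diagonal entry of $\mathbf M_j(a)$ is $a$, so
$$\Phi(\mathbf M_j^*)-\Phi(\mathbf M_j(a))\ge I_j(a+t')-I_j(a)\ge I_j(s)-I_j(a).\tag{15}$$

For $0<\tau\le a$, the row sums of $\mathbf M_j(\tau)$ satisfy $1+\sigma_k=(1+\ell\tau)(\mathbf d_j)_k$. Lemma 2 therefore gives
$$2\Phi(\mathbf M_j(a))-2\Phi(\mathbf M_j(0))\ge\int_0^a\frac{\sum_k\big(v_k+\sigma_k\chi_k(r_k)\big)}{(1+\ell\tau)^2}\,d\tau.\tag{16}$$
Since $1+\ell a=K(1+a)$, the variances contribute $\frac a{1+a}\bar v$. In the remaining terms we change the variable from $\tau$ to $\sigma=\sigma_k$.

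- For $k=j$, the variable $\sigma$ runs from $0$ to $\omega_1:=\ell a$, and the measure is $\frac1\ell d\phi(\sigma)$. The constraint on $r$ is $r\le\sigma\le L_1(r):=\ell r$.
- For $k\ne j$, it runs from $\epsilon$ to $\omega_2:=\epsilon+(1+\epsilon)\ell a$, and the measure is $\frac{1+\epsilon}\ell d\phi(\sigma)$. The constraint is $r\le\sigma\le L_2(r):=\epsilon+\ell'(r-\epsilon)$, where $\ell':=\ell/(1+\epsilon)$.

Let $w:=\log K/\phi(s)$. Appendix B constructs functions $G_1$ on $[0,s]$ and $G_2$ on $[\epsilon,s]$ that meet the requirements of (12) for $(\omega_1,L_1)$ and $(\omega_2,L_2)$, respectively. As measures on $[0,s]$ they satisfy
$$\frac1\ell\,dG_1+\Big(1-\frac1\ell\Big)dG_2=\big(\mathbb 1\{r<a\}+w\big)\,d\phi.\tag{17}$$

Now use $(K-1)(1+\epsilon)=\ell-1$ together with (1). The average over $j$ of the right side of (16) equals
$$\frac a{1+a}\bar v+\int_0^a\bar\chi\,d\phi+w\int_0^s\bar\chi\,d\phi=2\bar I(a)+\Theta(s)\log K.$$
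Adding (14) and (15), we find
$$\frac2K\sum_j\Phi(\mathbf M_j^*)\ge2(K-1)\bar I(\epsilon)+2\bar I(s)+\Theta(s)\log K.$$
Comparison with (13) proves (b). ∎

## V. Non-Cognitive Many-to-One Channels

Without cognitive messages, only the primary transmitter can do the water-filling. Where its power suffices, the same argument gives the exact boundary.

**Theorem 3.** Consider the symmetric non-cognitive channel, and fix $\theta$ with $\frac{Kb^2}{1+Kb^2}<\theta\le1$. Suppose that $h^2/K\le b^2\le h^2$, or that $b>h$ and $P$ is sufficiently large in terms of $K,b,h,\theta$. At the common rate $R=\frac\theta2\log(1+\mathsf S/\theta)$, the largest primary rate is
$$R_0=\frac12\log(1+P+Kb^2P)-\frac\theta2D(\mathsf S/\theta).$$

*Proof.* Let $s=\mathsf S/\theta$ and $T_0=1+P+Kb^2P$. The variance of $\mathbf y_0$ per dimension is at most $1+P+K\rho u$, so (8) holds with this quantity in place of $T(u)$. Inequality (9) holds as well, provided $P$ is large when $\rho>1$. Since $\Omega(s)\ge0$, the resulting bound increases with $u$. Every achievable tuple with average rate $R$ therefore satisfies
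$$2R_0+2\Lambda(s)R\le\log T_0+\Omega(s)\mathsf S.\tag{18}$$
At the stated $R$, this is the claimed bound.

For achievability, take $\mu=0$. Let the primary power be $T_0-1$ in the idle slot and $P_1=T_0-1-K\rho s$ in the active slot. The average is $P$, and the assumption on $\theta$ makes $P_1$ a fixed positive multiple of $P$. Apply Proposition 1 or Proposition 2. The conditions of the latter hold for large $P$. ∎

**Theorem 4.** Consider the symmetric non-cognitive channel with $b\le h$. Full-power Gaussian inputs, with interference treated as noise, achieve the sum capacity if and only if
$$\phi(Kb^2P)\le K\phi(h^2P).\tag{19}$$
They do so at every power if and only if $Kb^4\le h^4$.

*Proof.* If $K\rho<1$, then (19) holds, and optimality is known [7, Thm. 4]. Suppose that $K\rho\ge1$. Then (19) says that $\Lambda(\mathsf S)\le K$.

If it holds, take (18) with $\theta=1$ and add $K-\Lambda(\mathsf S)$ times the bound $2R\le\log(1+\mathsf S)$. Both bounds are equalities for the stated scheme, so it maximizes $R_0+KR$.

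If it fails, consider $2(R_0+KR)$ along the arc of Theorem 3. Its derivative in $\theta$ at $\theta=1$ is $K\phi(\mathsf S)-\phi(K\rho\mathsf S)<0$. A smaller $\theta$ therefore gives a strictly larger sum rate.

Finally, the supremum of $\Lambda(\mathsf S)$ over $\mathsf S>0$ is $(K\rho)^2$. This is at most $K$ exactly when $K\rho^2\le1$. ∎

Thus the known sufficient condition $b^2/h^2\le1/K$ can be relaxed to $b^2/h^2\le1/\sqrt K$. Among channels with $b\le h$, no weaker condition works at all powers.

## Appendix A: Proof of Proposition 2

We use [4, Thm. 1] with the coefficient rows $(1,1,\dots,1)$ and $(1,0,\dots,0)$, absorbing unequal powers into the gains. In our notation it reads as follows.

Let $\bar x,\hat x_1,\dots,\hat x_K$ be independent centered scalars with variances $1,s/h^2,\dots,s/h^2$. Let $y_0,y_k$ be the corresponding channel outputs. For $\beta>0$ and $\gamma\ge0$, put $U_0=\beta\bar x$ and $U_k=b\hat x_k+\gamma\bar x$. Define three linear MMSEs:

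- $N_1$, of $\sum_{k\ge0}U_k$ given $y_0$;
- $N_2$, of $U_0$ given $y_0$ and $\sum_{k\ge0}U_k$;
- $N_3$, of $U_k$ given $y_k$, for $k\ge1$.

Then the following rates are achievable whenever both are positive:
$$R_0=\frac12\log\frac{\beta^2}{\max\{N_1,N_2\}},\qquad R=\frac12\log\frac{\rho s}{\max\{N_1,N_3\}}.$$

Choose $\gamma=b\mu s/(1+s)$. Then $N_3=V:=\rho s/(1+s)$, and $1\le V\le\rho$. Writing $Q:=K\rho s$ and $\delta:=\beta+K\gamma$, we compute
$$N_1=\frac Q{1+Q}+\frac{1+Q}{T_1}\Big(\delta-\frac Q{1+Q}\sqrt{B_1}\Big)^2,\qquad N_1N_2=\frac{\beta^2Q}{T_1}.$$
The second identity is the determinant of the error covariance of the two sums given $y_0$.

As in [21], we tune the scaling of the primary lattice. Since $V\ge1$, there is a $\delta\ge\frac Q{1+Q}\sqrt{B_1}$ with $N_1=V$. Because $Q\ge s\ge3$,
$$\beta=\delta-K\gamma\ge\frac Q{1+Q}\sqrt{P_1}\ge\sqrt{P_1/2}.$$
The assumption $KsP_1\ge2\rho T_1$ now gives $\beta^2Q\ge\rho^2T_1\ge V^2T_1$, that is, $N_2\ge V$. Hence
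$$R=\frac12\log(1+s),\qquad R_0=\frac12\log\frac{T_1V}Q=\frac12\log\frac{T_1}{K(1+s)}.$$
The last rate is positive because $T_1>K\rho s\ge K(1+s)$. ∎

## Appendix B: Derivations in the Proof of Theorem 2

We construct $G_1$ and $G_2$. Define
$$w_2:=\frac{\phi(\omega_2)-\phi(a)}{\phi(s)-\phi(\epsilon)},\qquad w_1:=\ell w-(\ell-1)w_2,\qquad p:=(\ell-1)(1+w_2),$$
and
$$G_1(r):=\phi(r\wedge a)+w_1\phi(r)+p\,\phi(r\wedge\epsilon),\qquad 0\le r\le s,$$
$$G_2(r):=\phi(r\wedge a)+w_2\big(\phi(r)-\phi(\epsilon)\big),\qquad \epsilon\le r\le s.$$

Identity (17) follows by comparing densities. Clearly $G_1(0)=0$, $G_2(\epsilon)=\phi(\epsilon)$ and $G_2(s)=\phi(\omega_2)$. From $1+\omega_1=K(1+a)$ and $1+\omega_2=(1+\epsilon)(1+\omega_1)$ we get
$$\frac1\ell\phi(\omega_1)+\Big(1-\frac1\ell\Big)\big(\phi(\omega_2)-\phi(\epsilon)\big)=\phi(a)+\log K.$$
Comparison with the total mass in (17) shows that $G_1(s)=\phi(\omega_1)$.

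*Size of the coefficients.* Since $s\ge16K$, we have $a\ge16$, $\epsilon\le1/(8K)$, $\ell\epsilon<0.13$, $\phi(\epsilon)\le\epsilon^2/2<0.002$ and $\phi(s)\ge\log K+1.77$. Moreover,
$$\phi(\omega_2)-\phi(a)=\log K+\phi(\epsilon)+\frac1{1+\omega_2}\in[\log K,\ \log K+0.04].$$
Consequently,
$$w\le w_2\le\frac{\log K+0.04}{\log K+1.76}<1,\qquad 1+w_2\le\frac{2K}3.\tag{20}$$
For $K=2$, the last bound uses $w_2<0.3$. Next,
$$w_1\phi(s)=\phi(\omega_1)-\phi(a)-p\,\phi(\epsilon)\ge\log2-\frac1{17}-\ell\epsilon^2>0.$$
Thus both functions are strictly increasing.

*The bounds $G_i\ge\phi$.* These are immediate for $r\le a$. On $[a,s]$, the difference $G_i-\phi$ is affine in $\phi(r)$. It is nonnegative at both endpoints, since $\omega_i\ge s$.

*The bound $G_1(r)\le\phi(\ell r)$.* The density of $\phi(\ell r)$ with respect to $d\phi(r)$ is
$$J_1(r)=\frac{\ell^2(1+r)^2}{(1+\ell r)^2},$$
which is decreasing. On $[0,\epsilon]$, the density of $G_1$ is $\ell(1+w)$. There (20) gives $J_1\ge\ell K/1.13^2\ge\ell(1+w)$, which proves the bound on this interval.

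On $[a,s]$ we have $G_1(r)\le\phi(\ell a)\le\phi(\ell r)$. On $[\epsilon,a]$, the difference $\phi(\ell r)-G_1(r)$ is concave in $\phi(r)$ and nonnegative at both endpoints.

*The bound $G_2(r)\le\phi(L_2(r))$.* Let $\Delta(r):=\phi(L_2(r))-G_2(r)$, so that $\Delta(\epsilon)=0$. We first show that $\Delta(a)\ge0$.

We have $\omega_2=L_2(a+2+2\epsilon)$, $1+L_2(a)\ge\ell'a$ and $\phi'(r)\le1/(1+r)$. Hence
$$\phi(\omega_2)-\phi(L_2(a))\le\frac{2+2\epsilon}a\le\frac{4.25}s.$$
On the other hand, $r\phi'(r)\ge(16/17)^2$ on $[a,s]$, and $\phi(s)\le0.08s$ for $s\ge32$. Hence
$$\phi(\omega_2)-G_2(a)=w_2\big(\phi(s)-\phi(a)\big)\ge\frac{(16/17)^2(\log2)^2}{\phi(s)}>\frac5s.$$
So $\Delta(a)>0$.

The density of $\phi(L_2(r))$ with respect to $d\phi(r)$ is
$$J_2(r)=\frac{\ell'(1+r)}{1+L_2(r)}\cdot\frac{L_2(r)/(1+L_2(r))}{r/(1+r)}.$$
Both factors are at least $1$. On $[a,s]$ the density of $G_2$ is $w_2<1$, so $\Delta$ increases there.

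On $[\epsilon,a]$ the density of $G_2$ is $1+w_2$. By (20), $J_2(\epsilon)=\ell'\ge K-\frac1{17}>1+w_2$. Furthermore,
$$\frac d{dr}\log J_2(r)=(\ell'-1)\bigg[\frac\epsilon{rL_2(r)}-\frac{2(1+\epsilon)}{(1+r)(1+L_2(r))}\bigg].$$
The product $(1+1/r)(1+1/L_2(r))$ decreases, so this derivative changes sign at most once, from positive to negative. The same is then true of $J_2-(1+w_2)$. Hence the minimum of $\Delta$ on $[\epsilon,a]$ is attained at an endpoint, and $\Delta\ge0$ throughout. ∎
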